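\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{On the minimax sample complexity of cascading scenario programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many samples are needed to solve a cascade of uncertain convex programs, in which the constraints of each stage depend on the earlier decisions and each stage is robustly feasible after every history. Compression arguments give guarantees for the scenario solution in which the dimensions of the stages add up. We show that, in the worst case over cascades, no algorithm can avoid this addition. This holds even if the algorithm is randomized, knows the entire cascade, disregards the costs, and only has to keep the violation probability of each separate stage at most $\epsilon$. For $K$ scalar stages and $m$ samples, the minimax probability of failure is exactly $\sum_{i<K}\binom mi\epsilon^i(1-\epsilon)^{m-i}$, and the scenario approach attains it. For stages with given compression sizes we determine it to within one binomial term. For stages with $D$ variables in total, the minimax sample size at confidence $1-\beta$ is of order $(D+\ln(1/\beta))/\epsilon$, for $\epsilon\le1/4$ and $\beta\le1/2$. As a by-product, $K$ real-valued median queries, chosen adaptively by a public deterministic rule, can require $K$ samples. The hard cascades depend on the earlier decisions in a piecewise constant way, on a very fine grid.
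\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When the constraints of an optimization problem are uncertain and only samples of the uncertainty are available, a natural course is to enforce the sampled constraints. This is the scenario approach \cite{CC06,CG08}. For a convex program with $d$ variables and $m$ independent samples, the probability that the solution has violation probability larger than $\epsilon$ is at most
\begin{align}
B(d,m,\epsilon)=\sum_{i=0}^{d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \label{eq:B}
\end{align}
Margellos, Prandini and Lygeros \cite{MPL} explained such guarantees through sample compression \cite{FW}. They used this connection to treat cascades, in which each program depends on the solution of the one before it and all programs share the same samples. Their Theorem 7 gives a compression bound in which the compression sizes of the stages are added. Cascades were studied further in \cite{KML,DGP}, and the same additivity appears in adaptive learning \cite{CLNRW}. Sharper bounds now follow from the theory of stable compression \cite{BHMZ}, of non-convex scenario optimization \cite{GC24} and of ordered decision rules \cite{Cal26}. All of these results analyze a particular type of solution. They do not say whether the addition is a cost of the method or a cost of the problem.

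There are good reasons to expect that another method could do better, if each stage is judged separately. When $K$ scalar stages do not interact, order $\ln(K)/\epsilon$ samples suffice. When they interact but their decisions lie on a fixed finite grid, the randomized methods of adaptive data analysis \cite{Dwork,BNSSSU,FS,Blanc} need only about $\sqrt K/\epsilon$ samples. Moreover, the designer of a cascade knows all of its stages in advance, and can inspect the effect of every possible decision on every later sampled constraint before choosing. The lower bounds of adaptive data analysis \cite{HU,SU}, which reach order $\sqrt K$, do not cover this situation, since they use an adversary with private information about the distribution. This limitation was pointed out by Elder \cite{Elder}. It was addressed in \cite{NST} for computationally efficient algorithms, under cryptographic assumptions.

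In this paper we show that neither randomization nor knowledge of the cascade helps in the worst case. We consider cascades whose stages are convex and robustly feasible after every history, with arbitrary dependence on the earlier decisions. An algorithm is any randomized map from the samples to the decisions. It fails if some stage has violation probability larger than $\epsilon$. We prove the following.
\begin{enumerate}
\item For $K$ scalar stages, the minimax probability of failure is exactly $B(K,m,\epsilon)$, for all $K$, $m$ and $\epsilon$. The scenario approach with shared samples attains this value (Theorem \ref{thm:scalar}).
\item For stages whose compression sizes add up to $\zeta$, it lies between $B(\zeta,m,\epsilon)$ and $B(\zeta+1,m,\epsilon)$ (Theorem \ref{thm:compression}).
\item For stages with $D$ variables in total, the minimax sample size is of order $(D+\ln(1/\beta))/\epsilon$, for $\epsilon\le1/4$ and $\beta\le1/2$, however the variables are divided among the stages (Theorem \ref{thm:dimension}).
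\end{enumerate}
The lower bounds are the contribution of the paper. The upper bounds rest on a classical argument \cite{Tukey,Fraser} and on \cite{Cal26}.

We construct a cascade in which every acceptable decision makes at least one sample useless for all later stages. Two parts of this plan have precedents. An algorithm that locates a point of a very large ordered set must give away one of its samples \cite{BNSV,ALMM}, and identified samples can be deprived of further information \cite{HU,SU}. The new difficulty is that our algorithm can look ahead, see which decisions would cost it a sample, and try to avoid them. We overcome it with a concealment theorem for random words, which hides the harmless decisions among harmful imitations, for all possible sets of samples at once.

Section \ref{sec:conceal} presents the concealment results. Section \ref{sec:opt} defines the problem and builds the hard cascade, and Section \ref{sec:minimax} derives the minimax statements. Their scope is discussed in Section \ref{sec:discussion}, and Section \ref{sec:conclusion} concludes. The proofs are collected in three appendices, one for each of Sections \ref{sec:conceal}--\ref{sec:minimax}.

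\section{Concealment results}\label{sec:conceal}

We write $[n]=\{1,\ldots,n\}$. The distance between two probability laws is always the total variation distance. Maps are applied to words letter by letter. A \emph{rule} may use independent randomness, and may depend on the laws of all the random objects involved.

\subsection{Concealing the segments of a word}

\begin{definition}\label{def:system}
[Observation system] An observation system with $q\ge2$ segments consists of finite non-empty alphabets $\Lambda_1,\ldots,\Lambda_q$, not necessarily disjoint, a finite non-empty set $H$ of observers, and for each $h\in H$ a finite set $O_h$ and a map $\psi_h:\bigcup_s\Lambda_s\to O_h$.
\end{definition}

\begin{assumption}\label{ass:onto}
For all $h\in H$ and $s\in[q]$, $\psi_h(\Lambda_s)=O_h$.
\end{assumption}

Assumption \ref{ass:onto} says that whatever one observer can see in one segment can be imitated in any other segment. The imitation need not deceive the other observers.

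\begin{definition}\label{def:conceal}
[Concealing word] Let $w_1,\ldots,w_q$ be random words with a finitely supported joint law, where $w_s$ is a word over $\Lambda_s$ that contains every letter of $\Lambda_s$. We call $w_s$ segment $s$ of the concatenation $w=w_1\cdots w_q$, and we call it inner if $1<s<q$. The word $w$ is $\gamma$-concealing if the following holds for every $h\in H$ and every inner segment $s$. Any rule that receives
\begin{align}
(w_{s'})_{|s'-s|\ge2}\qquad\text{and}\qquad\psi_h(w_{s-1}w_sw_{s+1}), \label{eq:view}
\end{align}
and returns a position of $w$, returns a position in segment $s$ with probability at most $\gamma$.
\end{definition}

The data in \eqref{eq:view} determine $\psi_h(w)$ and all the boundaries between segments, except the two boundaries of segment $s$.

\begin{thm}\label{thm:conceal}
Under Assumption \ref{ass:onto}, a $\gamma$-concealing word exists for every $\gamma>0$.
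\end{thm}

One segment is easily hidden from one observer, by surrounding it with much longer stretches of noise. This cannot be done for all segments, since each would have to be much shorter than its neighbors. The proof of Theorem \ref{thm:conceal} instead adds one segment at a time, and applies the induction hypothesis to a larger system whose letters are instructions for generating noise.

\subsection{Concealing the depth of nested intervals}

Fix $N\ge2$. A \emph{frame} is an interval $[iN^{-e},(i+1)N^{-e})\subseteq[0,1)$, with $i,e$ non-negative integers. It is divided into $N$ half-open \emph{slots} of equal length, numbered $1,\ldots,N$ from left to right.

\begin{proposition}\label{prop:frames}
Fix $n,N\ge2$ and $\xi>0$. For every $k\in[n]$ and $z_1,\ldots,z_{k-1}\in[N]$, one can choose a finitely supported law $Q[z_1,\ldots,z_{k-1}]$ of $k$ frames $F_1,\ldots,F_k$, so that:\\
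1) For every $a<k$, $F_{a+1}$ is contained in slot $z_a$ of $F_a$.\\
2) For all $a_1<\cdots<a_r$ in $[k]$, the law of $(F_{a_1},\ldots,F_{a_r})$ is within distance $\xi$ of $Q[z_{a_1},\ldots,z_{a_{r-1}}]$.
\end{proposition}

Thus someone who sees only some of the frames can hardly tell whether there are others, and in particular whether the innermost frame is among those seen.

\section{Connection to cascading optimization}\label{sec:opt}

\subsection{Cascades as a learning problem}

A \emph{cascade} with $K$ stages consists of a measurable space $\Delta$ of scenarios and, for each $t\in[K]$, a non-empty compact convex set $\X_t\subset\mathbb R^{d_t}$, a cost vector $c_t$ and a constraint function $g_t(x_t,x_{<t},\delta)$. Here $x_{<t}=(x_1,\ldots,x_{t-1})$ is the \emph{history}. The function $g_t$ is convex and continuous in $x_t$ and, as in \cite{MPL}, its dependence on the history is arbitrary. We assume measurability wherever it is needed. In all our lower bounds $\Delta$ is finite.

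\begin{assumption}\label{ass:feas}
The probability measure $\PP$ on $\Delta$ gives probability one to a set $\Delta_\PP$ with the following property. For every $t$ and every history $x_{<t}$, there is $x_t\in\X_t$ such that $g_t(x_t,x_{<t},\delta)\le0$ for all $\delta\in\Delta_\PP$.
\end{assumption}

Given samples $\delta_1,\ldots,\delta_m$, the \emph{scenario solution} $x^*=(x_1^*,\ldots,x^*_K)$ is obtained by solving, for $t=1,\ldots,K$,
\begin{align}
\mathcal P_t:\quad&\min_{x_t\in\X_t}c_t^Tx_t\nonumber\\
&\text{subject to: }g_t(x_t,x^*_{<t},\delta_i)\le0,\quad i=1,\ldots,m, \label{eq:Pt}
\end{align}
with ties resolved by taking the lexicographically smallest minimizer. For $x=(x_1,\ldots,x_K)$, the stage-wise and joint violation probabilities are
\begin{align*}
V_t(x)&=\PP\{\delta:g_t(x_t,x_{<t},\delta)>0\},\\
V(x)&=\PP\{\delta:g_t(x_t,x_{<t},\delta)>0\text{ for some }t\}.
\end{align*}

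\begin{definition}\label{def:minimax}
[Minimax probability of failure] An instance $\I$ is a cascade together with a family $\mathfrak P$ of measures that satisfy Assumption \ref{ass:feas}. An algorithm is a possibly randomized map $A:\Delta^m\to\X_1\times\cdots\times\X_K$. We set
\begin{align*}
\R(\I,m,\epsilon)=\inf_A\ \sup_{\PP\in\mathfrak P}\ \PP^m\Big\{\max_tV_t\big(A(\delta_1,\ldots,\delta_m)\big)>\epsilon\Big\},
\end{align*}
where the probability includes the randomization of $A$.
\end{definition}

The algorithm may depend on $\I$, $m$ and $\epsilon$. It chooses all decisions at once, with no limit on computation, and it may ignore the costs and violate sampled constraints. It does not know which $\PP\in\mathfrak P$ generated the samples, and so it does not know $\Delta_\PP$.

\subsection{A hard cascade}\label{sec:hard}

Fix $d_1,\ldots,d_K\ge1$ and $\eta,\gamma\in(0,1)$, and let $D=\sum_td_t$. Let $n$ be a common multiple of the $d_t$ such that
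\begin{align}
n>D(D+1)\max\{2D,1/\eta\}. \label{eq:n}
\end{align}
We shall draw one scenario for each \emph{individual} $i\in[n]$. At stage $t$, individual $i$ constrains only the coordinate $j_t(i)\in[d_t]$ congruent to $i$ modulo $d_t$.

\paragraph{Scenarios}
Let $\X_t=[0,1]^{d_t}$. The costs play no role. A \emph{scenario from stage $t$} consists of a closed box in $\X_t$ and, for each $x_t\in\X_t$, a \emph{continuation}, which is a scenario from stage $t+1$. Scenarios from stage $K+1$ carry no data. A scenario $\delta$ from stage $1$ thus assigns a box to every history, and we let $g_t(x_t,x_{<t},\delta)$ be the distance from $x_t$ to that box. The \emph{void} scenario assigns the whole cube to every history. Note that a sample reveals its boxes after all possible histories.

\paragraph{Rankings}
A \emph{ranking} $\sigma=(G_1,\ldots,G_k)$ is an ordered partition of a subset of $[n]$, its domain, into non-empty classes. We call $G_k$ the \emph{top class}. The empty ranking, with $k=0$, is allowed. A ranking is \emph{regular} if its top class has at least $n-D-1$ elements. The restriction $\sigma|_S$ is obtained by intersecting each class with $S$ and deleting the empty ones.

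The \emph{product} of rankings $\sigma^1,\ldots,\sigma^d$ ranks the individuals common to their domains, by the lexicographic order of their $d$ class numbers. Products commute with restriction. If the top classes of the factors intersect, their intersection is the top class of the product.

\paragraph{Words}
Consider $q=4n+3$ segments. Individual $i$ \emph{owns} the segments
\[
2i,\qquad 2i+1,\qquad 2n+2i+1,\qquad 2n+2i+2.
\]
The end segments $1$ and $q$ and the \emph{central} segment $2n+2$ have no owner. The alphabets are as follows.
\begin{itemize}
\item For a segment owned by $i$: the regular rankings whose top class does not contain $i$.
\item For an end segment: all regular rankings.
\item For the central segment: all regular rankings and the empty ranking.
\end{itemize}
The observers are the sets $S\subset[n]$ with $|S|\le D$. We put $\psi_S(\sigma)=\sigma|_S$, and $O_S$ is the set of rankings with domain contained in $S$. Assumption \ref{ass:onto} holds, because any element of $O_S$ can be completed by the top class $[n]\setminus(S\cup\{i\})$.

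We now choose parameters successively for $t=1,\ldots,K$. Put
\begin{align}
\gamma_t=\frac{\gamma}{2Kq\,d_t\prod_{t'<t}N_{t'}^{d_{t'}}}. \label{eq:gamma}
\end{align}
A \emph{word of stage $t$} is a $\gamma_t$-concealing word given by Theorem \ref{thm:conceal}, brought to a fixed length $N_t$ by repeating its last letter. The added positions belong to segment $q$. Let $Q_t$ denote the laws of Proposition \ref{prop:frames} with parameters $n$, $N_t$ and $\xi_t$, where
\begin{align}
\xi_1=1,\qquad\xi_{t+1}=\gamma_t/(d_{t+1}N_t^{d_t}). \label{eq:xi}
\end{align}

The \emph{hole} $z(w)$ of a word $w$ is the first position that carries the empty ranking. It lies in the central segment. Let $I_i(w)$ be the set of positions in the segments $2i+1,\ldots,2n+2i+1$. This interval contains the hole, and each of its two boundaries separates two segments owned by $i$.

\paragraph{The random scenarios}
By backward recursion on $t$ we define, for every ranking $\sigma$, a law $\Z_t(\sigma)$ of $n$-tuples of scenarios from stage $t$. The law $\Z_{K+1}(\sigma)$ is trivial.

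A \emph{copy} of stage $t$ is drawn as follows. Draw independent words $w^1,\ldots,w^{d_t}$ of stage $t$. For $p\in[N_t]^{d_t}$, let $\sigma_p$ be the product of the letters $w^1(p_1),\ldots,w^{d_t}(p_{d_t})$. Given the words, draw $Z_p\sim\Z_{t+1}(\sigma_p)$, independently for all $p$.

To draw from $\Z_t(\sigma)$, give the void scenario to every individual outside the domain of $\sigma$. If $\sigma=(G_1,\ldots,G_k)$ is not empty, continue as follows.
\begin{enumerate}
\item Draw independent copies $C_1,\ldots,C_k$ of stage $t$. Denote the words of $C_a$ by $w_a^j$.
\item Given the copies, draw independently for each $j\in[d_t]$ the frames
\[
(F^j_1,\ldots,F^j_k)\sim Q_t[z(w_1^j),\ldots,z(w_{k-1}^j)].
\]
\item The box of $i\in G_a$ restricts only the coordinate $j=j_t(i)$. It requires $x_t^j$ to lie in the closure of the union of the slots of $F_a^j$ numbered by $I_i(w_a^j)$.
\item The continuation of $i\in G_a$ at $x_t$ is void if $x_t^j\notin F^j_a$ for all $j\in[d_t]$. Otherwise it is entry $i$ of the tuple $Z_p$ of the copy $C_a$. Here $p_j$ is the number of the slot of $F_a^j$ that contains $x_t^j$, and $p_j=1$ if $x_t^j\notin F_a^j$.
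\end{enumerate}

The \emph{hard population} $(\delta^{(1)},\ldots,\delta^{(n)})$ is a draw from $\Z_1(\sigma)$, where $\sigma$ has the single class $[n]$. Let $\Delta$ consist of the void scenario and all possible values of the $\delta^{(i)}$. Every random choice above has finite support, so $\Delta$ is finite, and all slots have their endpoints in one finite grid $\Xi\subset[0,1]$ containing $0$ and $1$. The cascade is now fixed. Only the population is random.

The idea is that almost all individuals remain in the top class, so the violation probability is governed by the copy assigned to that class. An individual who drops out receives a void scenario, or an independent copy that looks equally genuine. An algorithm can find only those inner segments that are owned by its own samples, and choosing such a segment removes the owner from the top class.

\begin{proposition}\label{prop:feas}
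For every realization of the hard population, every stage and every history, the $n$ boxes have a common interior point.
\end{proposition}

\begin{thm}\label{thm:hard}
Fix $S\subset[n]$ with $|S|<\sum_t\lceil d_t/2\rceil$, and consider any rule that computes $x=(x_1,\ldots,x_K)$ from $(\delta^{(i)})_{i\in S}$. With probability at least $1-\gamma$, there is a stage at which $x$ violates the constraints of more than $n/2$ individuals. If all $d_t=1$, the same holds with $(1-\eta)n$ in place of $n/2$.
\end{thm}

The construction can be modified so that each stage depends only on the decision immediately before it. There are finitely many classes of histories $x_{<t}$, according to the grid cells that contain their coordinates. Assign disjoint closed subintervals of $[0,1]$ to these classes, and rescale the first coordinate of $x_t$ into the subinterval of its history. Let every scenario, including the void one, require membership of that subinterval. The rescaled $x_t$ then determines the class of $(x_{<t},x_t)$; points outside all subintervals are assigned an arbitrary fixed class. A decision that leaves the prescribed subinterval violates every scenario, so Proposition \ref{prop:feas} and Theorem \ref{thm:hard} remain valid.

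\section{Minimax results for cascading problems}\label{sec:minimax}

\subsection{Optimal probabilistic guarantees}

We begin with scalar stages, for which the answer is exact.

\begin{thm}\label{thm:scalar}
For all $K,m\ge1$ and $\epsilon\in(0,1)$,
\begin{align}
\sup_\I\R(\I,m,\epsilon)=B(K,m,\epsilon), \label{eq:exact}
\end{align}
where the supremum is over all instances with $K$ stages and $d_1=\cdots=d_K=1$. For every such instance and every $\PP\in\mathfrak P$, the scenario solution satisfies
\begin{align}
\PP^m\{V(x^*)>\epsilon\}\le B(K,m,\epsilon). \label{eq:upper}
\end{align}
\end{thm}

Note that \eqref{eq:upper} controls the joint violation, while \eqref{eq:exact} concerns only the largest stage-wise violation. In the worst case, therefore, nothing is gained by giving each stage its own allowance $\epsilon$. Here and below, the lower bounds are proved on average over a fixed prior on $\mathfrak P$. They hold also for an algorithm that knows this prior.

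The guarantees of \cite{MPL} are expressed in terms of compression sizes, which may be much smaller than the numbers of variables.

\begin{definition}\label{def:compression}
[Compression sizes] An instance has compression sizes $\zeta_1,\ldots,\zeta_K$ if the following holds for every $\PP\in\mathfrak P$, every $t$, every history and every finite list of samples from $\Delta_\PP$. The solution of stage $t$ in \eqref{eq:Pt}, with that history in place of $x^*_{<t}$, can be reproduced from at most $\zeta_t$ of the samples.
\end{definition}

\begin{thm}\label{thm:compression}
Fix $\zeta_1,\ldots,\zeta_K\ge1$ and let $\zeta=\sum_t\zeta_t$. For all $m\ge1$ and $\epsilon\in(0,1)$,
\begin{align*}
B(\zeta,m,\epsilon)\le\sup_\I\R(\I,m,\epsilon)\le B(\zeta+1,m,\epsilon),
\end{align*}
where the supremum is over all instances with these compression sizes and any numbers of variables. The scenario solution achieves the upper bound, also for the joint violation.
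\end{thm}

The parameter $d=d_1+d_2$ in Theorem 7 of \cite{MPL} thus reflects the problem, and not only the scenario solution. The next result shows that additivity persists when the numbers of variables are prescribed.

\begin{thm}\label{thm:dimension}
Fix $d_1,\ldots,d_K\ge1$, $\epsilon\in(0,1/4]$ and $\beta\in(0,1/2]$, and let $D=\sum_td_t$. Let $m^*$ be the least $m$ such that $\R(\I,m,\epsilon)\le\beta$ for all instances whose stages have $d_1,\ldots,d_K$ variables. Then
\begin{align*}
\frac{D+\ln(1/\beta)}{12\,\epsilon}\le m^*\le\frac{2\big(D+\ln(1/\beta)\big)}{\epsilon}.
\end{align*}
\end{thm}

\subsection{Threshold programs and median queries}

In \cite{MPL} the programs are assumed feasible for every multisample. A conservative decision may then be feasible without any data, and a lower bound has to involve the cost. Consider the simplest cascade of this kind,
\begin{align}
\min_{x_t\in[0,1]}x_t\quad\text{subject to: }x_t\ge f_t(x_{<t},\delta),\qquad t=1,\ldots,K, \label{eq:threshold}
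\end{align}
with $\Delta$ finite and $0\le f_t<1$. The robust optimum of stage $t$ is the maximum of $f_t(x_{<t},\cdot)$ over the support of $\PP$. The scenario solution never exceeds it, and satisfies \eqref{eq:upper}.

\begin{cor}\label{cor:cost}
For all $K,m\ge1$, $\epsilon\in(0,1)$ and $\gamma>0$, there is a cascade of the form \eqref{eq:threshold} with the following property. For every algorithm there is a $\PP$ under which, with probability at least $B(K,m,\epsilon)-\gamma$, some $x_t$ has violation probability larger than $\epsilon$ or exceeds the robust optimum of its stage.
\end{cor}

The functions $f_t$ can also be read as queries, chosen by a public deterministic analyst who has no information about $\PP$ other than the earlier answers. Call $x_t$ an \emph{$\eta$-median} if
\[
\PP\{f_t(x_{<t},\delta)\le x_t\}\ge\eta\qquad\text{and}\qquad\PP\{f_t(x_{<t},\delta)\ge x_t\}\ge\eta.
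\]

\begin{cor}\label{cor:median}
For all $K\ge1$ and $\eta,\gamma\in(0,1)$, there are a finite set $\Delta$, functions $f_1,\ldots,f_K$ and a prior on $\PP$ with the following property. Any algorithm with $m<K$ samples returns $\eta$-medians for all $K$ queries with probability at most $\gamma$.
\end{cor}

With $m=K$, answering each query by its value at one fresh sample succeeds with probability at least $1-2K\eta$. The threshold $K$ in Corollary \ref{cor:median} is therefore exact as $\eta\to0$.

\section{Discussion}\label{sec:discussion}

It is instructive to compare three situations for $K$ scalar stages, at a fixed confidence level. If the stages do not interact, a union bound shows that the scenario solution fails with probability at most $K(1-\epsilon)^m$. Order $\ln(K)/\epsilon$ samples then suffice.

Suppose next that the stages interact, but the endpoints of all constraint intervals lie in a finite set $\Xi$. Feldman and Steinke \cite{FS} answer $K$ adaptive $\Xi$-valued statistics of $b$ samples, each within its interquartile interval, from $O(b\sqrt K\ln(|\Xi|K))$ samples. Apply this to the largest left endpoint among $b=\lceil\ln(4)/\epsilon\rceil$ samples. Under Assumption \ref{ass:feas}, an answer in the interquartile interval has violation probability at most $\epsilon$. For a fixed grid the growth is therefore of order $\sqrt K$, up to a logarithm.

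If the resolution is unrestricted, Theorem \ref{thm:scalar} shows that the growth is linear. In particular, the dependence on $|\Xi|$ in \cite{FS} cannot be removed, even for a public analyst. A nearly linear lower bound for bounded mean queries was recently proved for deterministic mechanisms \cite{CKMSST}. Corollary \ref{cor:median} applies to randomized mechanisms too, but it concerns medians and says nothing about bounded means.

Our grid is extremely fine. Some such feature is necessary, since the methods of \cite{BNSV} reduce the factor $\ln|\Xi|$ to $2^{O(\log^*|\Xi|)}$, as noted in \cite{FS}. The lower bounds should be read as limits on guarantees that hold uniformly over cascades, as those of the scenario approach do. They leave room for better methods that use finite precision, or a structured dependence on the history such as a bilinear one. We have also not determined the exact minimax value when the numbers of variables are prescribed and larger than one.

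\section{Concluding remarks}\label{sec:conclusion}

We asked whether the additive guarantees that compression gives for cascades can be improved by a different algorithm. In the worst case over robustly feasible convex cascades, the scenario approach with shared samples is exactly optimal for scalar stages. It is optimal to within one binomial term for given compression sizes, and to within a constant factor in the sample size for given numbers of variables. The compression analysis charges one sample for each scalar decision, and the hard cascade shows that every algorithm can be made to pay this charge.

\section*{Appendix A: Proofs of Section \ref{sec:conceal}}

\begin{proof}[Proof of Theorem \ref{thm:conceal}]
We use induction on $q$, for all observation systems at once. If $q=2$ there is no inner segment, and we let $w_s$ list the letters of $\Lambda_s$. Let $q\ge3$.

\emph{The auxiliary system.} Put $J=\{(g,o):g\in H,\ o\in O_g\}$. For $s=2,\ldots,q$, let $\Lambda'_s$ be the set of all maps $\lambda:J\to\Lambda_s$. For $h\in H$, let $\psi'_h(\lambda)=\psi_h\circ\lambda\in O_h^J$. This system has $q-1$ segments, numbered $2,\ldots,q$, and satisfies Assumption \ref{ass:onto}. By induction it has a $\gamma$-concealing word $w'=w'_2\cdots w'_q$, whose inner segments are $3,\ldots,q-1$. Denote its letters by $\lambda_1,\lambda_2,\ldots$, and let $T$ be a deterministic bound on its length.

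\emph{The construction.} Order $H$ arbitrarily, order the pairs $r=(e,g)\in[T]\times H$ lexicographically, and identify them with $1,\ldots,R$. Let $\omega=\max_h|O_h|$. Choose positive integers $M_1,\ldots,M_R$ successively, so that
\begin{align}
M_r\ge2\ell_r\omega^{\ell_r}/\gamma,\qquad\text{where }\ell_r=2\sum_{r'<r}M_{r'}. \label{eq:M}
\end{align}
For each $r=(e,g)$, draw two words $u_r,v_r$ over $O_g$. Each has a uniformly distributed length in $[M_r]$ and independent uniform letters. All these words are independent of each other and of $w'$.

Let $X_r$ be the word over $\Lambda_1$ obtained from $u_r$ through a fixed right inverse of $\psi_g$, so that $\psi_g(X_r)=u_r$. If $e$ is a position of $w'$, let $Y_r$ be obtained from $v_r$ by replacing each letter $o$ with $\lambda_e(g,o)$. Set
\[
w_1=X_*X_RX_{R-1}\cdots X_1,
\]
where $X_*$ is a fixed list of the letters of $\Lambda_1$. For $s\ge2$, let $w_s$ be the concatenation, in increasing order of $r$, of the blocks $Y_{(e,g)}$ for which $e$ is a position in $w'_s$. The joint law has finite support. Since $w'_s$ contains every constant map, $w_s$ contains every letter of $\Lambda_s$.

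\emph{Segments $3\le s<q$.} Fix $h$ and a rule for segment $s$ of $w$. We turn it into a rule for segment $s$ of $w'$, with the same observer. The new rule draws all $u_r,v_r$ itself, and so knows $w_1$. From its input it knows $\lambda_e$ for every position $e$ outside the segments $s-1,s,s+1$, and it knows $\psi_h\circ\lambda_e$ for every position inside them. It can therefore compute $Y_{(e,g)}$ in the first case and $\psi_h(Y_{(e,g)})$ in the second, which gives \eqref{eq:view}. It runs the given rule and, if the returned position lies in $Y_{(e,g)}$, it returns $e$. It succeeds whenever the given rule does. The probability of success is thus at most $\gamma$.

\emph{Segment $s=2$.} Fix $h$ and a rule, and condition on $w'$ and on the randomness of the rule. By Assumption \ref{ass:onto}, some $\lambda\in\Lambda'_3$ satisfies $\psi_h(\lambda(h,o))=o$ for all $o\in O_h$. This letter occurs in $w'_3$, say at position $e$. Put $r=(e,h)$, so that $\psi_h(X_r)=u_r$ and $\psi_h(Y_r)=v_r$. Condition also on all $u_{r'},v_{r'}$ with $r'\ne r$. Then $w_4,\ldots,w_q$ are fixed, and $\psi_h(w_1w_2w_3)$ consists of a fixed prefix, the word
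\[
y=u_r\,U\,v_r,\qquad U=\psi_h(X_{r-1}\cdots X_1Y_1\cdots Y_{r-1}),
\]
and a fixed suffix. The word $U$ is fixed, has length at most $\ell_r$, and covers all positions of segment $2$.

The returned position, counted from the start of $y$, is a function $\varphi(y)$. Success requires $|u_r|<\varphi(y)\le|u_r|+|U|$. For each $y$ this leaves at most $|U|$ values of $|u_r|$. The word $y$ and the length $|u_r|$ determine the pair $(u_r,v_r)$, which has probability $M_r^{-2}|O_h|^{|U|-|y|}$. The length $|y|$ takes fewer than $2M_r$ values, and there are $|O_h|^{|y|}$ words of each length. Hence the probability of success is at most
\[
2M_r\cdot|U|\cdot M_r^{-2}|O_h|^{|U|}\le2\ell_r\omega^{\ell_r}/M_r\le\gamma,
\]
by \eqref{eq:M}. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frames}]
We first find bounded random positive integers $o_1<\cdots<o_n$ such that, for every non-empty $I\subseteq[n]$, the law of $o_I=(o_a)_{a\in I}$ is within $\xi/2$ of the law of $(o_1,\ldots,o_{|I|})$. Sequences of this kind are known, see \cite{GST}. We include a short argument.

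For each $I$, let $\phi_I$ be any $[0,1]$-valued function on the increasing $|I|$-tuples in $[T]$. For each $r\le n$, color the $r$-subsets of $[T]$ by the values $(\phi_I)_{|I|=r}$, rounded down to multiples of $\xi/2^{n+1}$. The number of colors is bounded independently of $T$ and of the functions. By Ramsey's theorem there is a $T$, depending only on $n$ and $\xi$, for which some $o_1<\cdots<o_n$ is homogeneous for all these colorings. Then
\[
\sum_I\big(\phi_I(o_I)-\phi_I(o_1,\ldots,o_{|I|})\big)\le\xi/2.
\]
By the minimax theorem, one law of $(o_1,\ldots,o_n)$ satisfies this inequality in expectation for all choices of the $\phi_I$. The supremum of the expectation over these choices is the sum of the distances in question, which proves the claim.

Choose $M$ with $n\sqrt{N/M}\le\xi$. Given $o_1,\ldots,o_n$, draw $e_a$ uniformly from the window $\{Mo_a+1,\ldots,Mo_a+M\}$, independently for each $a$. The windows are disjoint. Draw $M(T+1)$ independent uniform digits in $[N]$, and for each $a<k$ overwrite digit number $e_a$ by $z_a$. Let $F_a$ be the frame reached from $[0,1)$ by passing successively to the slots named by the first $e_a-1$ digits. This defines $Q[z_1,\ldots,z_{k-1}]$, and part 1 holds because $e_{a+1}-1\ge e_a$.

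For part 2, let $I=\{a_1,\ldots,a_r\}$. The frames indexed by $I$ are not affected by the overwrites with $a\ge a_r$. Consider $a<a_r$ with $a\notin I$, and condition on $o_1,\ldots,o_n$. After averaging over $e_a$, the content of window $a$ has density
\[
\frac NM\cdot\#\{\text{digits of the window equal to }z_a\}
\]
with respect to the uniform law. Under the uniform law this density has mean one and variance at most $N/M$. Omitting the overwrite therefore changes the law of the window by at most $\frac12\sqrt{N/M}$. The windows are conditionally independent, so omitting all these overwrites costs at most $\xi/2$. Replacing $o_I$ by $(o_1,\ldots,o_r)$ costs at most a further $\xi/2$. The law that results is $Q[z_{a_1},\ldots,z_{a_{r-1}}]$.
\end{proof}

\section*{Appendix B: Proofs of Section \ref{sec:opt}}

\begin{proof}[Proof of Proposition \ref{prop:feas}]
We show by backward induction on $t$ that every realization of every $\Z_t(\sigma)$ has the stated property at the stages $t,\ldots,K$. If $\sigma$ is empty, all scenarios are void. Let $\sigma=(G_1,\ldots,G_k)$ with $k\ge1$.

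By part 1 of Proposition \ref{prop:frames}, slot $z(w_k^j)$ of $F_k^j$ lies in slot $z(w_a^j)$ of $F_a^j$ for all $a\le k$. Every interval $I_i(w_a^j)$ contains the hole $z(w_a^j)$. Hence all boxes of stage $t$ contain the product over $j$ of these innermost slots.

Now fix $x_t$. If $x_t^j\notin F_a^j$ for all $a$ and $j$, all continuations are void. Otherwise let $a$ be the largest index such that $x_t^j\in F_a^j$ for some $j$, and fix such a $j$. The classes after $G_a$ have void continuations. For $a'<a$, the point $x_t^j$ lies in slot $z(w^j_{a'})$ of $F^j_{a'}$. The ranking $\sigma_p$ selected in $C_{a'}$ then has an empty factor, so it is empty, and the continuations of $G_{a'}$ are void as well. Thus all continuations that are not void are entries of a single tuple $Z_p$, to which the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We may fix the randomness of the rule. Note that $|S|\le D$.

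\emph{Step 1: restriction.} Let $S'\subseteq[n]$. We claim that the laws of the entries indexed by $S'$ under $\Z_t(\sigma)$ and under $\Z_t(\sigma|_{S'})$ are within distance $d_t\xi_t$. In both cases, these entries are the same function of the copies and frames of the classes that meet $S'$. The copies are independent and have the same law in both cases. Given the copies, the laws of the relevant frames differ by at most $\xi_t$ in each coordinate, by part 2 of Proposition \ref{prop:frames}. This proves the claim.

\emph{Step 2: addresses.} An \emph{address} of stage $t$ is a sequence $(p^1,\ldots,p^{t-1})$ with $p^{t'}\in[N_{t'}]^{d_{t'}}$. We attach to it a \emph{top copy}, \emph{top frames} and a \emph{live set} $L$, as follows. At the empty address these are the only copy of stage $1$, its frames, and $L=[n]$.

Suppose that they are defined at an address of stage $t<K$, and that the ranking $\sigma_p$ of its top copy is not empty. When $Z_p$ was drawn, the top class of $\sigma_p$ received a copy and frames. These are the top copy and the top frames at the address extended by $p$. The new live set is the intersection of $L$ with that top class. In all other cases the extended address has no top copy.

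\emph{Step 3: only owned segments can be found.} Fix $t$, an address of stage $t$, a coordinate $j\in[d_t]$ and an inner segment $s$. Let $E$ be the event that all of the following hold:
\begin{enumerate}
\item[(a)] the address has a top copy;
\item[(b)] segment $s$ is not owned by any $i\in S\cap L$ with $j_t(i)=j$;
\item[(c)] $x_t^j$ lies in a slot of the $j$-th top frame whose number is a position in segment $s$ of the word $w^j$ of the top copy.
\end{enumerate}
We show that $E$ has probability at most $2\gamma_t$.

Condition on all random choices made outside this top copy, including the top frames. This determines whether (a) and (b) hold, and we suppose that they do. It also determines $S'=S\cap L$. The conditional law of the top copy is still the law of a copy of stage $t$. Indeed, copies are drawn independently of the ranking to which they are assigned, and the frames depend only on the holes of the copies other than the top one.

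The scenario of an individual outside $L$ does not involve this top copy. The scenario of $i\in L$ involves it only through the interval $I_i(w^{j_t(i)})$ and through entry $i$ of each of its tuples $Z_p$.

If $t<K$, replace the entries indexed by $S'$ of each $Z_p$ by those of a conditionally independent draw from $\Z_{t+1}(\sigma_p|_{S'})$. By Step 1 and \eqref{eq:xi}, this changes the joint law of the words and these entries by at most
\[
N_t^{d_t}d_{t+1}\xi_{t+1}=\gamma_t.
\]
Products commute with restriction, so $\sigma_p|_{S'}$ is determined by $\psi_{S'}(w^1),\ldots,\psi_{S'}(w^{d_t})$. After the replacement, the input of the rule can therefore be generated from
\begin{align}
\psi_{S'}(w^j)\qquad\text{and}\qquad\big(I_i(w^j):\ i\in S',\ j_t(i)=j\big), \label{eq:input}
\end{align}
using randomness independent of $w^j$. This randomness includes the other words. If $t=K$, the same is true without any replacement.

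By (b), no boundary of an interval in \eqref{eq:input} is a boundary of segment $s$. Hence \eqref{eq:input} is a function of the data \eqref{eq:view} for the observer $S'$ and the segment $s$ of the word before padding. The top frames are fixed by the conditioning, so the number of the slot containing $x_t^j$ is the output of a rule as in Definition \ref{def:conceal}. After the replacement, (c) thus has probability at most $\gamma_t$. The original event $E$ has probability at most $2\gamma_t$.

At stage $t$ there are at most $q\,d_t\prod_{t'<t}N_{t'}^{d_{t'}}$ such events. By \eqref{eq:gamma}, with probability at least $1-\gamma$ none of them occurs, at any stage. Since this covers all addresses, it does not matter how the rule selects the address that it follows. We suppose from now on that none occurs.

\emph{Step 4: the samples run out.} Let $k_t=\lceil d_t/2\rceil$. We follow the decisions $x_1,x_2,\ldots$ and maintain an address of stage $t$, with a top copy, such that:
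\begin{enumerate}
\item[(i)] for every $i\in L$, the box and the continuations of $\delta^{(i)}$ after the history $x_{<t}$ are those given by the top copy and the top frames;
\item[(ii)] $n-|L|\le(D+1)\sum_{t'<t}d_{t'}$;
\item[(iii)] $|S\cap L|\le|S|-\sum_{t'<t}k_{t'}$.
\end{enumerate}
These properties hold for $t=1$. Call coordinate $j$ \emph{served} if $x_t^j$ lies in a slot of the $j$-th top frame that corresponds to an inner segment of $w^j$. By Step 3, this segment is owned by some $i\in S\cap L$ with $j_t(i)=j$. In particular it is not the central segment, and different served coordinates have different owners.

Suppose that at least $k_t\ge1$ coordinates are served. Then $x_t$ selects a vector $p$ in the top copy, and each $i\in L$ continues with entry $i$ of $Z_p$. Each $p_j$ lies in an owned segment or in an end segment, so all letters $w^j(p_j)$ are regular. The intersection of their top classes misses at most $d_t(D+1)<n$ individuals, and is therefore the top class of $\sigma_p$. It contains none of the owners of the served coordinates. Intersecting $L$ with it gives (ii) and (iii) for $t+1$, and also (i) if $t<K$.

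Since $|S|<\sum_tk_t$, this cannot happen at all $K$ stages. Let $t$ be the first stage with fewer than $k_t$ served coordinates. The closed interval imposed by an individual $i\in L$ lies within slots of inner segments. Hence $x_t$ violates the constraint of every $i\in L$ for which $j_t(i)$ is not served. By (ii), the number of these individuals is at least
\[
\frac{d_t-k_t+1}{d_t}\,n-D(D+1).
\]
The fraction is at least $\frac12+\frac1{2D}$, and it equals $1$ if $d_t=1$. Both claims now follow from \eqref{eq:n}.
\end{proof}

\section*{Appendix C: Proofs of Section \ref{sec:minimax}}

All lower bounds use the following instances, which place the hard population in a region of small probability, as in \cite{EHKV}. For $\alpha\in(0,1]$ and a realization of the hard population, let $\PP$ produce the void scenario with probability $1-\alpha$, and otherwise $\delta^{(i)}$ with $i$ uniform in $[n]$. By Proposition \ref{prop:feas}, $\PP$ satisfies Assumption \ref{ass:feas}. Let $\I_\alpha$ be the cascade of Section \ref{sec:hard} with the finite family of these measures. The law of the hard population is a prior on this family.

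Draw the $m$ labels, each of which is either ``void'' or an index in $[n]$, independently of the population. Let $S$ be the set of indices drawn, and let $k=\sum_t\lceil d_t/2\rceil$. We have $|S|<k$ with probability at least $B(k,m,\alpha)$. Given the labels, any algorithm is a rule as in Theorem \ref{thm:hard}. Therefore, on average over the prior, every algorithm satisfies
\begin{align}
\mathrm{Prob}\Big\{\max_tV_t>\kappa\alpha\Big\}\ge(1-\gamma)B(k,m,\alpha), \label{eq:lower}
\end{align}
where $\kappa=1/2$ in general, and $\kappa=1-\eta$ is allowed if all $d_t=1$.

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
For $\eta<1-\epsilon$, take $\alpha=\epsilon/(1-\eta)$ in \eqref{eq:lower}. This gives
\begin{align}
\R(\I_\alpha,m,\epsilon)\ge(1-\gamma)B\big(K,m,\epsilon/(1-\eta)\big). \label{eq:lowerscalar}
\end{align}
Letting $\eta,\gamma\to0$ proves the lower bound in \eqref{eq:exact}. Since $\max_tV_t\le V$, it remains to prove \eqref{eq:upper}. We use the argument of sequentially determined blocks \cite{Tukey,Fraser}.

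We may assume $m\ge K$, since otherwise the bound equals one. After reflecting coordinates where necessary, each stage selects its smallest feasible point. For $\delta\in\Delta_\PP$, the feasible set of stage $t$ is a closed interval, with left endpoint $f_t(x_{<t},\delta)$. By Assumption \ref{ass:feas} these intervals share a point, so no left endpoint exceeds any right endpoint. Thus
\[
x_t^*=\max_if_t(x^*_{<t},\delta_i),
\]
and $\delta\in\Delta_\PP$ is violated at stage $t$ exactly when $f_t(x^*_{<t},\delta)>x_t^*$.

Attach an independent uniform label $u\in[0,1]$ to each scenario, and let $\bar\PP$ be the law of $(\delta,u)$. Starting from $R_0=\emptyset$, we mark one sample at each stage and maintain the following properties. The decisions $x_1^*,\ldots,x_t^*$ and a set $R_t$ are functions of the first $t$ marked samples. The set $R_t$ contains all points violated at one of the first $t$ stages. Given the marked samples and their indices, the other $m-t$ samples are independent with law $\bar\PP(\cdot\mid R_t^c)$.

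At stage $t$, order the points lexicographically by $(f_t(x^*_{<t},\delta),u)$, and mark the largest sample not yet marked. Let $R_t$ be the union of $R_{t-1}$ and all points above this sample. Then $x_t^*$ is the maximum of $f_t$ over the marked samples, and all points violated at stage $t$ lie in $R_t$. The remaining samples are further conditioned only to lie below the newly marked one. All the properties are therefore preserved.

Ties have probability zero. Given the past, the ratio $\bar\PP(R_t^c)/\bar\PP(R^c_{t-1})$ is thus distributed as the maximum of $m-t+1$ independent uniform variables. It follows that $\bar\PP(R_K^c)$ is distributed as the $K$-th largest of $m$ independent uniform variables. Hence
\[
\PP^m\{V(x^*)>\epsilon\}\le\mathrm{Prob}\{\bar\PP(R_K)>\epsilon\}=B(K,m,\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compression}]
\emph{Upper bound.} We use the following case of \cite[Theorem 1 and Section 2.5]{Cal26}. Suppose that, for every finite list of samples, including the empty one, the decision is the least element in a fixed total order among those that satisfy all sampled constraints. Then, for $k<m$, the probability that at most $k$ of the $m$ samples reproduce the decision and that its violation probability exceeds $\epsilon$ is at most $B(k+1,m,\epsilon)$.

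On $\Delta_\PP$ the scenario solution is of this form. It is the least element, in the lexicographic order of $(c_1^Tx_1,x_1,\ldots,c_K^Tx_K,x_K)$, among the $x$ that satisfy all $K$ constraints of every sample. For each $t$, choose at most $\zeta_t$ samples that reproduce $x_t^*$ after the history $x^*_{<t}$. Any larger subset of the samples also reproduces $x_t^*$ after this history. By induction on $t$, the union of the chosen sets reproduces $x^*$. The cited result with $k=\zeta$ gives the upper bound if $\zeta<m$. If $\zeta\ge m$ the bound equals one.

\emph{Lower bound.} Take the instance $\I_\alpha$ of \eqref{eq:lowerscalar} with $\zeta$ scalar stages, and divide them into consecutive groups of sizes $\zeta_1,\ldots,\zeta_K$. We merge group $t$ into one linear program, whose decision is a probability vector $\pi_t$ on $\Xi^{\zeta_t}$. Let $y(\pi_t)$ be the lexicographically first element of the support of $\pi_t$. The constraint of $\delta$ is
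\[
\sum_y\pi_t(y)\le0,
\]
where the sum runs over the $y\in\Xi^{\zeta_t}$ that violate some scalar constraint of $\delta$ in group $t$, after the history $(y(\pi_1),\ldots,y(\pi_{t-1}))$. The cost coefficients increase strictly with the lexicographic order of $y$. We keep the same family of measures.

All interval endpoints lie in $\Xi$, so Assumption \ref{ass:feas} still holds. For samples from $\Delta_\PP$, the solution of stage $t$ is the vertex at the first feasible $y$. Each coordinate of this $y$ is the largest sampled left endpoint, given the preceding coordinates. One sample per coordinate reproduces it, so the compression sizes are $\zeta_1,\ldots,\zeta_K$.

If $\pi_t$ has violation probability at most $\epsilon$, so does each coordinate of $y(\pi_t)$ in the scalar cascade. An algorithm for the merged instance thus yields an algorithm for $\I_\alpha$ whose probability of failure is no larger. Apply \eqref{eq:lowerscalar} with $\zeta$ in place of $K$, and let $\eta,\gamma\to0$.
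\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}]
A stage with $d_t$ variables has compression size $d_t$, by the usual argument \cite{CC06}. The points of $\X_t$ that strictly precede the solution in the lexicographic order of $(c_t^Tx_t,x_t)$ form a convex set. This set and the sampled feasible sets have empty intersection, while the latter intersect. By Helly's theorem, this set and at most $d_t$ of the sampled feasible sets already have empty intersection. The corresponding samples reproduce the solution.

Let $Y$ be binomial with parameters $m$ and $\epsilon$. By Theorem \ref{thm:compression},
\[
\R(\I,m,\epsilon)\le\mathrm{Prob}\{Y\le D\}\le2^D\,\mathbb E\,2^{-Y}\le2^De^{-\epsilon m/2}.
\]
Hence $m^*\le\lceil2(D\ln2+\ln(1/\beta))/\epsilon\rceil$. Since $2D(1-\ln2)/\epsilon\ge1$, the upper bound follows.

For the lower bound, take $\alpha=2\epsilon$ in \eqref{eq:lower} and let $\gamma\to0$. Since $k\ge\lceil D/2\rceil$, we obtain
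\[
B(\lceil D/2\rceil,m^*,2\epsilon)\le\beta.
\]
Markov's inequality then gives $\frac12\le1-\beta\le4\epsilon m^*/D$, that is, $D\le8\epsilon m^*$. The first term of the binomial sum gives $\beta\ge(1-2\epsilon)^{m^*}\ge e^{-4\epsilon m^*}$, that is, $\ln(1/\beta)\le4\epsilon m^*$. Adding the two inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
In the scalar instance $\I_\alpha$, let $f_t(x_{<t},\delta)$ be the left endpoint of the interval of $\delta$. Suppose that $x_t$ does not exceed the robust optimum of \eqref{eq:threshold}. By Proposition \ref{prop:feas}, it then exceeds no right endpoint of a scenario in the support of $\PP$. Its violation probability is therefore the same in \eqref{eq:threshold} as in $\I_\alpha$. Thus every failure for $\I_\alpha$ produces one of the two events in the statement. Apply \eqref{eq:lower} with $\alpha=\epsilon/(1-\eta)$ and sufficiently small parameters $\eta,\gamma$ in the construction, and choose a measure for which the probability is at least its average over the prior.
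\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:median}]
Take the same functions $f_t$, with $\alpha=1$. If $x_t$ is an $\eta$-median, then it does not exceed the robust optimum, so that in $\I_1$
\[
V_t(x)=\PP\{f_t(x_{<t},\delta)>x_t\}\le1-\eta.
\]
For $m<K$ we always have $|S|<K$. By Theorem \ref{thm:hard}, with probability at least $1-\gamma$ some stage has $V_t(x)>1-\eta$, and its answer is not an $\eta$-median.
\end{proof}

\end{document}
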